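# Minimal Integer Solutions of a Monotone Linear System: A Short Proof of Quasi-Polynomial Generation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boros, Elbassioni, Gurvich, Khachiyan and Makino proved that a list $\mathcal X$ of minimal integer solutions of a monotone system of $r$ linear inequalities in $n$ variables can be extended, or recognized as complete, in $t^{o(\log t)}$ operations, where $t=\max\{n,r,|\mathcal X|\}$. We give a self-contained proof that rests on two short lemmas. The first writes down in advance all the infeasible vectors that are needed, so that a single dualization replaces joint generation. The second solves this dualization by lowering an integer potential, with no recurrence to analyze. Separately, we simplify a recent voting algorithm of Elbassioni, Gajjala and Ray and extend it from hypergraphs to integer boxes. This improves the bound to $t^{O(\sqrt{\log t})}$.

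## 1 Introduction

Let $A=(a_{ij})$ be a real $r\times n$ matrix, let $b\in\mathbb R^r$, and let $c$ be a non-negative $n$-vector whose components may be infinite. We study the system

$$Ax\ge b,\qquad x\in\mathcal C=\{x\in\mathbb Z^n\mid 0\le x\le c\}. \tag{1}$$

Its solutions are called *feasible*, and the other vectors of $\mathcal C$ *infeasible*. Throughout, (1) is assumed to be *monotone*: a vector of $\mathcal C$ lying above a feasible vector is feasible. The entries of $A$ may have either sign. Write $\mathcal F$ for the set of componentwise minimal feasible vectors. This set can be exponentially large, so one asks for its members one at a time.

> **GEN$(A,b,c,\mathcal X)$:** *For a monotone system (1) and a set $\mathcal X\subseteq\mathcal F$, output a member of $\mathcal F\setminus\mathcal X$, or report that $\mathcal X=\mathcal F$.*

As in [2], running time counts comparisons and the operations $+,-,\times,/,\lfloor\cdot\rfloor$ on real numbers. For rational data, all numbers that we compute have length linear in that of the input, so the same operation counts hold in the bit model.

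When $A$ is binary and $b$ and $c$ consist of ones, $\mathcal F$ is the family of minimal transversals of a hypergraph. Fredman and Khachiyan [7] gave a quasi-polynomial algorithm for this case. For a single knapsack inequality in binary variables, Lawler, Lenstra and Rinnooy Kan [10] gave an incremental polynomial algorithm. The general case is the main theorem of Boros, Elbassioni, Gurvich, Khachiyan and Makino.

**Theorem 1 ([2])** *For every monotone system (1), problem GEN$(A,b,c,\mathcal X)$ can be solved in $t^{O(\log t/\log\log t)}$ operations, and hence in $t^{o(\log t)}$ operations, where $t=\max\{n,r,|\mathcal X|\}$.*

The proof in [2] has three parts. It first bounds the number of maximal infeasible vectors, using regular majorants of discrete functions. It then generates minimal feasible and maximal infeasible vectors jointly, in the manner of [1, 8], with up to $rn|\mathcal X|+1$ calls to a dualization routine. Finally it extends Algorithm B of [7] to integer boxes. This last part needs a separate procedure for the base case and leads to three recurrences, whose solution is quoted from [7].

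Our purpose is to give a shorter proof. It uses no majorants, joint generation or recurrences, and it quotes no outside result.

Elbassioni, Gajjala and Ray [6] recently showed that hypergraph duality can be tested in time $N^{O(\sqrt{\log N/\log\log N})}$ on inputs of size $N$. On the way they gave a simpler algorithm with exponent $O(\sqrt{\log N})$. We shorten that algorithm and carry it over to boxes, which gives a bound that is, to our knowledge, new for (1).

**Theorem 2** *For every monotone system (1), problem GEN$(A,b,c,\mathcal X)$ can be solved in $t^{O(\sqrt{\log t})}$ operations.*

The additional argument for Theorem 2 is not needed for Theorem 1.

## 2 Infeasible Vectors and Dualization

A *box* is a non-empty set $[l,u]=\{z\in\mathbb Z^n\mid l\le z\le u\}$ with $l,u\in\mathbb Z^n$. For subsets $\mathcal X,\mathcal Y$ of a box $\mathcal C$, let $\mathcal X^+$ be the set of vectors of $\mathcal C$ that lie above some member of $\mathcal X$. Let $\mathcal Y^-$ be the set of those that lie below some member of $\mathcal Y$. Borrowing a term from [6], we call a vector of $\mathcal C\setminus(\mathcal X^+\cup\mathcal Y^-)$ a *gap*. We use dualization in the following form.

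> **GAP$(\mathcal C,\mathcal X,\mathcal Y)$:** *For a box $\mathcal C$ and sets $\mathcal X,\mathcal Y\subseteq\mathcal C$ satisfying*
> $$x\not\le y\qquad\text{for all }x\in\mathcal X,\ y\in\mathcal Y, \tag{2}$$
> *output a gap, or report that there is none.*

**Theorem 3** *For a monotone system (1), problem GEN$(A,b,c,\mathcal X)$ reduces, in $\mathrm{poly}(t)$ operations, to at most one instance of GAP, with the same $n$ and $\mathcal X$ and with $|\mathcal Y|\le rn|\mathcal X|$.*

The set $\mathcal Y$ is given by a formula. This formula and the exchange argument behind it occur in the proof of [2, Lemma 1], and go back to the dualization of regular Boolean functions [3, 12]. In that lemma they serve to count vectors. Our observation is that listing these vectors at the outset makes joint generation unnecessary.

In the next two statements, $m=\max\{2,|\mathcal X|+|\mathcal Y|\}$.

**Theorem 4** *Let $k\ge2$ be an integer with $k^{k-1}\ge m$. Then GAP$(\mathcal C,\mathcal X,\mathcal Y)$ can be solved in $O(nm^{2k+2})$ operations.*

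The two ways of splitting a box in our proof are variants of those in Algorithm B of [7] and [2]. The estimates are related to the induction of [7], which is also written out in [5]; another analysis of the Boolean algorithm is given in [4]. We fix a single $k$ for the whole computation, and one inequality per split then suffices.

**Theorem 5** *GAP$(\mathcal C,\mathcal X,\mathcal Y)$ can be solved in $n^2m^{O(\sqrt{\log m})}$ operations.*

The plan of this proof is due to [6]: follow a weighted vote whenever possible, show that few departures are forced, and describe the departures in groups. What we change is the vote. The input vectors themselves vote, as in the weighted majority algorithm of Littlestone and Warmuth [11], and the forecast is their median. One double count then replaces the partial and the biased predictors of [6], and the side lengths of the box play no role.

In Theorem 3 we have $m\le 2t^3$, and the least admissible $k$ in Theorem 4 is $O(\log m/\log\log m)$. Thus Theorems 3 and 4 give Theorem 1, while Theorems 3 and 5 give Theorem 2. Theorems 3, 4 and 5 are proved in Sections 3, 4 and 5. We write $e^j$ for the $j$th unit vector and $a^i$ for the $i$th row of $A$.

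## 3 Proof of Theorem 3

As in [2], we begin by making $\mathcal C$ finite. If $a_{ij}<0$ and $c_j=\infty$ for some $i,j$, then $\mathcal F=\emptyset$, since increasing the $j$th coordinate of a feasible vector would eventually violate row $i$. Otherwise the numbers

$$d_i=b_i-\sum_{h:\,a_{ih}<0}a_{ih}c_h$$

are finite. If $x\in\mathcal F$ and $x_j>0$, then $x-e^j$ violates some row $i$. For this row, $a_{ij}>0$ and $a_{ij}(x_j-1)<d_i$. So all coordinates of all members of $\mathcal F$ are at most

$$M=\max\big(\{0\}\cup\{\lceil d_i/a_{ij}\rceil : a_{ij}>0\}\big).$$

Replacing each $c_j$ by $\lfloor\min\{c_j,M\}\rfloor$ preserves both monotonicity and $\mathcal F$. If the new vector $c$ is infeasible, then $\mathcal F=\emptyset$. We therefore assume that $c$ is finite, integral and feasible.

For each row $i$, fix a linear order $\prec_i$ of the coordinates such that $j\prec_i h$ implies $a_{ij}\ge a_{ih}$. For every $x\in\mathcal X$, every row $i$, and every $h$ with $x_h>0$, form the vector $y$ with

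$$y_j=\begin{cases}x_j & \text{if } j\prec_i h,\\ x_h-1 & \text{if } j=h,\\ c_j & \text{if } h\prec_i j.\end{cases} \tag{3}$$

Let $\mathcal Y$ consist of those vectors (3) that are infeasible. Then $|\mathcal Y|\le rn|\mathcal X|$, and monotonicity gives (2).

**Lemma 1** *Every maximal element of $\mathcal C\setminus\mathcal X^+$ is feasible or belongs to $\mathcal Y$.*

**Proof.** Let $z$ be such an element, and suppose that it violates row $i$. Then $z\ne c$. Let $h$ be the last coordinate in the order $\prec_i$ with $z_h<c_h$. By maximality, $x\le z+e^h$ for some $x\in\mathcal X$. Since $x\not\le z$, we have $x_h=z_h+1$.

Suppose that $x_j<z_j$ for some $j\prec_i h$. Then $z'=z+e^h-e^j$ lies in $\mathcal C$ and above $x$, so it is feasible. But $a^iz'\le a^iz<b_i$, a contradiction. Hence $x_j=z_j$ for all $j\prec_i h$, and $z$ is the vector (3). $\square$

**Proof of Theorem 3.** Solve GAP$(\mathcal C,\mathcal X,\mathcal Y)$. A member of $\mathcal F\setminus\mathcal X$ lies outside $\mathcal X^+$ by minimality and outside $\mathcal Y^-$ by monotonicity. So if there is no gap, then $\mathcal X=\mathcal F$.

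If a gap is returned, raise it to a maximal element $z$ of $\mathcal C\setminus\mathcal X^+$. This vector is still outside $\mathcal Y^-$, so it is feasible by Lemma 1. Lower it to a minimal feasible vector. The result is not in $\mathcal X$, because $z\notin\mathcal X^+$.

Each of the two moves takes one pass over $j=1,\dots,n$. To raise and to lower, respectively, set

$$z_j\leftarrow\min\big(\{c_j\}\cup\{x_j-1 : x\in\mathcal X,\ x_h\le z_h\text{ for all }h\ne j\}\big),$$

$$z_j\leftarrow\max\Big(\{0\}\cup\Big\{\Big\lceil\big(b_i-\textstyle\sum_{h\ne j}a_{ih}z_h\big)/a_{ij}\Big\rceil : a_{ij}>0\Big\}\Big).$$

Each assignment moves $z_j$ as far as it can go. By monotonicity, a coordinate that is blocked stays blocked for the rest of the pass.

Apart from the call to GAP, we have used $\mathrm{poly}(t)$ operations. For rational data, $M$ and all the sums and quotients above have length linear in that of the input. $\square$

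## 4 Dualization by Splitting Boxes

We now prove Theorem 4. For a box $Q=[l,u]\subseteq\mathcal C$, put

$$\mathcal X_Q=\{x\in\mathcal X\mid x\le u\},\qquad \mathcal Y_Q=\{y\in\mathcal Y\mid y\ge l\},\qquad v(Q)=|\mathcal X_Q|\,|\mathcal Y_Q|.$$

If $\mathcal X_Q=\emptyset$, then $Q$ avoids $\mathcal X^+$, so $Q$ contains a gap if and only if $u$ is one. The same holds for $l$ if $\mathcal Y_Q=\emptyset$. Thus a box with $v(Q)=0$ is settled by testing two corners.

**Lemma 2** *If $v(Q)>0$, then in $O(nm)$ operations one can construct a family $\mathcal R$ of at most $m$ boxes inside $Q$ such that*

*(i) if $Q$ contains a gap, then so does some $R\in\mathcal R$;*

*(ii) $\sum_{R\in\mathcal R}v(R)^k<v(Q)^k$.*

**Proof.** Pick any $x^*\in\mathcal X_Q$ and $y^*\in\mathcal Y_Q$. By (2), there is a $j$ with $y^*_j<x^*_j$. Put $s=x^*_j$, so that $l_j<s\le u_j$, and cut $Q$ into

$$Q_0=\{z\in Q\mid z_j<s\},\qquad Q_1=\{z\in Q\mid z_j\ge s\}.$$

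Let $\alpha$ be the fraction of the $x\in\mathcal X_Q$ with $x_j\ge s$, and let $\beta$ be the fraction of the $y\in\mathcal Y_Q$ with $y_j<s$. Both are positive, and

$$v(Q_0)=(1-\alpha)\,v(Q),\qquad v(Q_1)=(1-\beta)\,v(Q).$$

The reflection $z\mapsto-z$, with $s$ replaced by $1-s$, exchanges the roles of $\mathcal X$ and $\mathcal Y$, of $Q_0$ and $Q_1$, and of $\alpha$ and $\beta$. So we may assume $\beta\le\alpha$.

If $\beta\ge1/k$, take $\mathcal R=\{Q_0,Q_1\}$. Then (i) is clear, and (ii) follows from $2(1-1/k)^k<1$.

If $\beta<1/k$, let $\mathcal R$ consist of $Q_1$ and the boxes

$$Q(x)=\{z\in Q\mid z_h\ge x_h\text{ for all }h\ne j\},\qquad x\in\mathcal X_Q,\ x_j\le s.$$

There are at most $|\mathcal X|+1\le m$ boxes in all.

To prove (i), let $z\in Q_0$ be a gap, and raise its $j$th coordinate to $s$. The resulting vector of $Q_1$ is outside $\mathcal Y^-$. Either it is a gap, or it lies above some $x\in\mathcal X$. In the latter case $x\in\mathcal X_Q$, $x_j\le s$ and $z\in Q(x)$.

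To prove (ii), note that every $y\in\mathcal Y_{Q(x)}$ belongs to $\mathcal Y_Q$ and satisfies $y_h\ge x_h$ for all $h\ne j$. By (2), $y_j<x_j\le s$. Hence $v(Q(x))\le\beta\,v(Q)$. Since $m\beta^{k-1}<m/k^{k-1}\le1$, we get

$$\sum_{R\in\mathcal R}\frac{v(R)^k}{v(Q)^k}\ \le\ (1-\beta)^k+m\beta^k\ <\ (1-\beta)+\beta\ =\ 1.\qquad\square$$

**Proof of Theorem 4.** Keep a list of boxes, initially containing only $\mathcal C$, and repeatedly remove any box $Q$ from it. If $v(Q)=0$, test its lower and upper corners, and stop if one is a gap. If $v(Q)>0$, add the boxes of Lemma 2 to the list. By (i), the list can become empty only if there is no gap.

The sum of $v(Q)^k$ over the list is a non-negative integer, initially at most $m^{2k}$. It never increases, and by (ii) it drops whenever Lemma 2 is applied. So there are at most $m^{2k}$ applications and at most $1+m^{2k+1}$ boxes. Each box costs $O(nm)$ operations, all on counters or on input coordinates, possibly shifted by one. $\square$

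This completes the proof of Theorem 1.

## 5 Dualization by Weighted Medians

This section proves Theorem 5 and does not use Lemma 2. If $\mathcal X$ or $\mathcal Y$ is empty, it suffices to test the lower and upper corners of $\mathcal C$. So assume that both are non-empty, and let $\mathcal P=\mathcal X\cup\mathcal Y$. By (2), $|\mathcal P|=m$.

Read a vector $z\in\mathcal C$ from left to right, forecasting each coordinate before reading it. Every $p\in\mathcal P$ has a weight, initially $1$. The *forecast* $g_j$ is the least weighted median of the numbers $p_j$. Thus $g_j$ is one of these numbers, and each of the conditions $p_j\le g_j$ and $p_j\ge g_j$ holds for at least half of the total weight.

Call $j$ *low* if $z_j<g_j$, *high* if $z_j>g_j$, and a *miss* in either case. A vector $p$ *errs* at a low $j$ if $p_j>z_j$, and at a high $j$ if $p_j<z_j$. After each miss, halve the weights of the vectors that err there. The weights change at no other time. Note that $g_j$ depends only on $z_1,\dots,z_{j-1}$.

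**Lemma 3** *If a gap exists, then there is a gap $z$ with the following properties.*

*(i) For each low $j$ there is an $x^j\in\mathcal X$ with $x^j\le z+e^j$ and $x^j_j=z_j+1$. For each high $h$ there is a $y^h\in\mathcal Y$ with $y^h\ge z-e^h$ and $y^h_h=z_h-1$.*

*(ii) There are at most $7\log_2(2m)$ misses.*

**Proof.** Choose $z_1,\dots,z_n$ in turn, taking $z_j$ as close to $g_j$ as possible subject to $(z_1,\dots,z_j)$ being the beginning of a gap. If $j$ is low, then $z+e^j$ lies in $\mathcal C$ and, by the choice of $z_j$, is not a gap. It is outside $\mathcal Y^-$, so it lies above some $x^j\in\mathcal X$. Since $x^j\not\le z$, we have $x^j_j=z_j+1$. High indices are symmetric. This proves (i).

Let $d>0$ be the number of misses. Among the low indices, $x^j$ errs only at $j$. Among the high indices, $y^h$ errs only at $h$. If $x^j$ erred at a high index $h$ and $y^h$ also erred at $j$, we would have

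$$x^j\le z+e^j-e^h\le y^h,$$

contrary to (2). There are at most $d^2/4$ pairs of a low and a high index. So the $d$ vectors $x^j,y^h$, counted with repetition, err at most $d+d^2/4$ times in all, and one of them errs at most $1+d/4$ times.

At each miss at least half of the weight errs, so the total weight is multiplied by at most $3/4$. Therefore

$$2^{-1-d/4}\le m\,(3/4)^d.$$

Since $\log_2(4/3)-1/4>1/7$, this gives (ii). $\square$

Put $q=\lceil\sqrt{7\log_2(2m)}\,\rceil$. Consider the componentwise maxima of between $1$ and $q$ members of $\mathcal X$, and the componentwise minima of between $1$ and $q$ members of $\mathcal Y$. A *completion* of $(z_1,\dots,z_\ell)$ is obtained by appending the last $n-\ell$ coordinates of one of these vectors.

Let $z$ be the gap of Lemma 3, and let $\ell$ be the least index such that $(z_1,\dots,z_\ell)$ has a completion that is a gap. It exists because $n$ qualifies. Also $\ell\ge1$, because completions of the empty sequence lie in $\mathcal X^+\cup\mathcal Y^-$.

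**Lemma 4** *There are sets $\mathcal X'\subseteq\mathcal X$ and $\mathcal Y'\subseteq\mathcal Y$, each of size at most $q$, such that for every $j<\ell$, the coordinate $z_j$ is the point nearest to $g_j$ in the interval*

$$\Big[\max_{x\in\mathcal X'}x_j,\ \min_{y\in\mathcal Y'}y_j\Big], \tag{4}$$

*where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.*

**Proof.** By Lemma 3(ii), the low indices below $\ell$ can be divided into at most $q$ non-empty groups of size at most $q$. For a group $G$, let $w$ be the completion of $(z_1,\dots,z_{\ell-1})$ by the maximum of the vectors $x^j$, $j\in G$.

By Lemma 3(i), $w\le z$, so $w\notin\mathcal X^+$. By the choice of $\ell$, the vector $w$ is not a gap. Hence $w\le y$ for some $y\in\mathcal Y$, and in particular $y_j\ge z_j$ for all $j<\ell$. For $j\in G$ we have $x^j\le w+e^j\le y+e^j$. Now (2) forces $y_j<x^j_j=z_j+1$, that is, $y_j=z_j$.

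Let $\mathcal Y'$ contain one such $y$ for each group, and construct $\mathcal X'$ symmetrically from the high indices. For every $j<\ell$, the interval (4) then contains $z_j$. If $j$ is low, $z_j$ is its right endpoint and $g_j>z_j$. If $j$ is high, $z_j$ is its left endpoint and $g_j<z_j$. Otherwise $z_j=g_j$. $\square$

**Proof of Theorem 5.** By Lemma 4, the sets $\mathcal X',\mathcal Y'$ determine $z_1,\dots,z_{\ell-1}$ one after another. By Lemma 3(i) and the definition of $g_\ell$, the coordinate $z_\ell$ is one of the at most $3m$ numbers $p_\ell-1,\ p_\ell,\ p_\ell+1$ with $p\in\mathcal P$.

Try every choice of $\mathcal X'$, $\mathcal Y'$, $\ell$, $z_\ell$ and the completion, skipping a choice if some interval (4) with $j<\ell$ is empty. Test whether the resulting vector is a gap. If a gap exists, some trial finds one.

There are $O(n(m+1)^{3q+1})$ trials, each costing $O(nm^2)$ operations. Since $q=O(\sqrt{\log m})$, the stated bound follows. The weights and their sums are multiples of $2^{-n}$ not exceeding $m$, so they have $O(n+\log m)$ bits. $\square$

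## 6 Concluding Remarks

For finite, integral and feasible $c$, Lemma 1 also gives the inequality of [2, Theorem 2]: at most $rn|\mathcal X|$ vectors are both maximal infeasible and maximal outside $\mathcal X^+$, since all of them belong to $\mathcal Y$.

Kobayashi, Kurita and Wasa [9] reduced 3SAT to hypergraph dualization, which is a special case of GEN. As explained in [6], their reduction turns an exponent $O((\log N)^{1/2-\varepsilon})$, for fixed $0<\varepsilon<1/2$, into a $2^{O(\nu^{1-\delta})}$ algorithm for 3SAT on $\nu$ variables, for some $\delta>0$. Lowering the power $1/2$ in Theorem 2 would have the same consequence. For hypergraphs, the full algorithm of [6] saves a further factor $\sqrt{\log\log N}$ in the exponent. We have not proved this saving for boxes; by Theorem 3 it would carry over to all monotone systems (1).

## References

[1] J. C. Bioch and T. Ibaraki, Complexity of identification and dualization of positive Boolean functions, *Information and Computation* 123 (1995) 50–63.

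[2] E. Boros, K. Elbassioni, V. Gurvich, L. Khachiyan and K. Makino, Dual-bounded generating problems: All minimal integer solutions for a monotone system of linear inequalities, *SIAM Journal on Computing* 31 (2002) 1624–1643.

[3] Y. Crama, Dualization of regular Boolean functions, *Discrete Applied Mathematics* 16 (1987) 79–85.

[4] T. Eiter, G. Gottlob and K. Makino, New results on monotone dualization and generating hypergraph transversals, arXiv:cs/0204009, 2002.

[5] K. Elbassioni, On dualization over distributive lattices, arXiv:2006.15337, 2020.

[6] K. Elbassioni, R. Gajjala and S. Ray, Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time, arXiv:2612.11633, 2026.

[7] M. L. Fredman and L. Khachiyan, On the complexity of dualization of monotone disjunctive normal forms, *Journal of Algorithms* 21 (1996) 618–628.

[8] V. Gurvich and L. Khachiyan, On generating the irredundant conjunctive and disjunctive normal forms of monotone Boolean functions, *Discrete Applied Mathematics* 96–97 (1999) 363–373.

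[9] Y. Kobayashi, K. Kurita and K. Wasa, An ETH-based quasipolynomial lower bound for Dualization, arXiv:2610.11473, 2026.

[10] E. L. Lawler, J. K. Lenstra and A. H. G. Rinnooy Kan, Generating all maximal independent sets: NP-hardness and polynomial-time algorithms, *SIAM Journal on Computing* 9 (1980) 558–565.

[11] N. Littlestone and M. K. Warmuth, The weighted majority algorithm, *Information and Computation* 108 (1994) 212–261.

[12] U. N. Peled and B. Simeone, Polynomial-time algorithms for regular set-covering and threshold synthesis, *Discrete Applied Mathematics* 12 (1985) 57–69.
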